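# Particles versus Model Capacity in Filtering Variational Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering variational objectives (FIVOs) are optimized over the model as well as the proposal, so a large model might absorb the looseness of the bound. We study how far this can go. We fit $m$-state models to worst-case, time-inhomogeneous $k$-state hidden Markov sources, $m\ge k\ge2$, using $N$ particles, filtering proposals and multinomial resampling. If the filter resamples at every step, the best achievable loss per step is asymptotic to $(k-1)/(2N)$ as $N\to\infty$, for every finite $m$. The lower bound is within a factor $1-\varepsilon$ of this value once $N$ exceeds a power of $m$ that depends on $k$ and $\varepsilon$. If resampling is instead triggered by the effective sample size, the large-$N$ loss is of order $m^{-2/(k-1)}/N$ for fixed $k$ and large $m$, and no resampling criterion improves this order. The first result rests on a property of all finite-state generators: a long run of weak evidence forces their hidden state to settle a question that the data leave open.

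## 1 Introduction

A variational bound on the log-likelihood can be tightened by spending more on inference or by moving to a model in which inference is easier. When the bound is a training objective, the second route is always available. The filtering variational objectives of Maddison et al. [1], also introduced in [2, 3], are built from a particle filter's likelihood estimator. For a fixed model, [1] relates their gap to the variance of that estimator and identifies models for which the gap vanishes. This leaves open how much of the gap can be removed by learning another representation of the same data.

Specifically, let $x=x_{1:T}$ be drawn from a source $P$, and let $\mathcal L_N(x,p,q)$ be the FIVO bound of a model $p$ with proposal $q$. Training minimizes the *regret*

$$
\mathrm{Reg}=\mathbb E_P[\log P(x)-\mathcal L_N(x,p,q)]=\mathrm{KL}(P\,\|\,p)+\mathbb E_P[\log p(x)-\mathcal L_N(x,p,q)]. \tag{1}
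$$

Suppose $P$ has $k$ hidden states. A model that stores the exact filtering distribution has zero regret with one particle. A model with $m$ states can store it approximately, and one would expect the particles to average away the remaining error, so that the benefits of $m$ and $N$ multiply. We show that this depends on when the filter resamples. With filtering proposals and multinomial resampling, the worst-case regret per step behaves as follows as $N\to\infty$.

| Resampling criterion | Regret per step | Range |
|---|---|---|
| Every step | $\sim (k-1)/(2N)$ | all $m\ge k$ |
| Effective sample size (ESS) below $N/2$ | $\Theta_k(m^{-2/(k-1)}/N)$ | $m\ge m_0(k)$ |
| Any | $\Omega\big((1+k/\log m)\,m^{-2/(k-1)}/N\big)$ | all $m\ge k$ |

The first row is the scheme of [2, 3], and the second is the one used in the experiments of [1]. At the joint optimum they differ by a factor that is unbounded in $m$.

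Our main contributions are the lower bounds, which hold against all $m$-state models and all filtering proposals, and the optimality of the ESS rule. Section 2 fixes the setting. Section 3 presents the property of finite-state models behind the first row, and Section 4 gives the regret bounds. We then discuss related work. All proofs are in the Appendix.

## 2 Background

An *$m$-state model* on a finite alphabet has states $s_t\in[m]$ and joint law

$$
p(x_{1:T},s_{1:T})=f_1(s_1)g_1(x_1|s_1)\prod_{t=2}^T f_t(s_t|s_{t-1},x_{t-1})\,g_t(x_t|s_t).
$$

The tables are arbitrary and may depend on $t$. This class contains hidden Markov models, and also variational RNNs [4] whose recurrent and stochastic variables together take $m$ values. A *$k$-state source* is the law of $x$ under a $k$-state model, whose states we call $z_t$. Throughout, $m\ge k\ge 2$.

A *filtering proposal* is any family $q_t(s_t|x_{1:t},s_{1:t-1})$ that is positive wherever $f_tg_t$ is. This is the form in Eq. (6) of [1]. We do not limit its memory.

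At step $t$ the filter holds $N$ particles with normalized weights $\bar w^i_{t-1}$, initially $1/N$. It extends them independently using $q_t$, evaluates $\alpha_t^i=f_tg_t/q_t$ on each, and sets

$$
\hat p_t=\sum_i\bar w^i_{t-1}\alpha^i_t,\qquad w_t^i=\bar w^i_{t-1}\alpha^i_t/\hat p_t .
$$

A *criterion* then decides, from everything observed and sampled so far, whether to resample. Resampling draws $N$ ancestors independently from $w_t$ and sets $\bar w_t^i=1/N$. Otherwise $\bar w_t=w_t$. The ESS rule resamples when $1/\sum_i(w_t^i)^2<N/2$.

With $\hat Z_t=\hat p_1\cdots\hat p_t$, the objective is $\mathcal L_N=\mathbb E\log\hat Z_T$. It is the ELBO when $N=1$, and the IWAE bound [5] when the filter never resamples.

**Definition 1.** *Worst-Case Regret.* Fix a criterion. Let $\mathrm{Reg}^*_N(P,m)$ be the infimum of (1) over $m$-state models and filtering proposals. Define

$$
\rho(k,m,N)=\limsup_{T\to\infty}\,\sup_P\frac{\mathrm{Reg}_N^*(P,m)}{T},\qquad
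\Gamma(k,m)=\limsup_{T\to\infty}\,\sup_P\,\limsup_{N\to\infty}\frac{N\,\mathrm{Reg}^*_N(P,m)}{T},
$$

where $P$ ranges over $k$-state sources of length $T$ on finite alphabets.

The model and proposal may depend on both $P$ and $N$. Lower bounds on these quantities therefore apply with unlimited data and perfect optimization. We write $D_m=m^{-2/(k-1)}$, and $C_k$ for constants that depend only on $k$.

## 3 Commitment in Finite-State Models

Resampling is harmless when the particles agree about the future. To make it costly for every model, we need data that force the particles to disagree.

**Definition 2.** *Weak-Evidence Source.* For $\delta\in(0,1/2]$ let

$$
\ell=\lceil 12(k+1)/\delta^2\rceil,\qquad J=\lceil16(1+\log m)/\delta^2\rceil,\qquad L=\ell^{J+1},\qquad \eta=\sqrt{\delta/L},
$$

and let $T\ge L+2$. Draw $z$ uniformly from $[k]$. Given $z$, the observations $x_1,\dots,x_L\in\{\pm1\}^k$ have mutually independent coordinates, and $\mathbb E[x_t|z]=\eta e_z$, where $e_z$ is a standard basis vector. The observations $x_{L+1},\dots,x_{T-1}$ are a blank symbol, and $x_T=z$.

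For fixed $k$ and $\delta$, the length $L$ is polynomial in $m$.

**Proposition 1.** *Commitment.* Let $P$ be the weak-evidence source.

(a) (Data) No function of $x_{1:L}$ equals $x_T$ with $P$-probability above $1/k+\sqrt\delta$.

(b) (Model) Let $p$ be any $m$-state model whose law of $x$ is within total variation $\delta^2/(2kL)$ of $P$. Then some function of $s_{L+1}$ equals $x_T$ with $p$-probability at least $1-4\delta$.

*Proof.* See Appendix. ∎

After $L$ steps, an observer knows almost nothing about the final symbol. Yet the state of every accurate $m$-state model has essentially chosen it. The observer's uncertainty must then be carried by the proportions of particles that made each choice, and every resampling event perturbs these proportions.

## 4 Regret of Filtering Variational Objectives

### 4.1 Resampling at Every Step

**Proposition 2.** *Regret with Resampling at Every Step.* Suppose the filter resamples multinomially at every step.

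(a) (Lower Bound) For each $\varepsilon\in(0,1)$ there is $C=C(k,\varepsilon)$ such that, for all $m\ge k$ and $N\ge1$,

$$
\rho(k,m,N)\ \ge\ (1-\varepsilon)\,\frac{k-1}{2(N+m^{C})}.
$$

(b) (Upper Bound) $\rho(k,m,N)\le\min\{\log\frac{N+k}{N+1},\ C_kD_m\}$.

(c) (Exact Constant) $\Gamma(k,m)=(k-1)/2$ for every $m\ge k$.

*Proof.* See Appendix. ∎

For fixed $k$, parts (a) and (b) place $1/\rho$ between constant multiples of $N+m^{2/(k-1)}$ and $N+m^C$. In this sense particles and states add. Part (b) is elementary, and we include it to show that a power of $m$ is needed in (a). By part (c), the worst-case constant of the best model of any finite size is that of the source itself.

### 4.2 Adaptive Resampling

The ESS rule can wait through the blanks of Definition 2 without resampling. The next result shows that, for a suitable model and proposal, it is efficient on every source.

**Proposition 3.** *Optimality of the ESS Rule.*

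(a) (Any Criterion) There is an absolute constant $c>0$ such that, for every criterion and all $m\ge k$,

$$
\Gamma(k,m)\ge c\,(1+k/\log m)\,D_m .
$$

The criterion may depend on $N$, the source, the model and the proposal.

(b) (ESS Rule) For the ESS rule and $m\ge m_0(k)$, we have $\Gamma(k,m)\le C_kD_m$.

*Proof.* See Appendix. ∎

Under the ESS rule, the benefits of particles and states thus multiply as $N\to\infty$. Part (a) also limits moderate overparameterization. If $m$ is polynomial in $k$, no criterion improves on $(k-1)/2$ by more than a factor $O(\log k)$.

### 4.3 Periodic Resampling

**Proposition 4.** *Regret with a Fixed Period.* If the filter resamples every $R$ steps and $m\ge m_0(k)$, then

$$
\max\Big\{\frac{k-1}{2R},\ \frac{e^{RD_m/768}-1}{288R}\Big\}\ \le\ \Gamma(k,m)\ \le\ \frac{k\,e^{C_kRD_m}-1}{2R}.
$$

*Proof.* See Appendix. ∎

As $m\to\infty$, the worst-case cost of a resampling event tends to exactly $(k-1)/(2N)$. For fixed $k$, a periodic schedule attains the optimal order $D_m$ if and only if $R$ is of order $m^{2/(k-1)}$.

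## 5 Related Work

Maddison et al. [1] give a sufficient condition for FIVO to be sharp. Le et al. [3] give a necessary and sufficient one, and observe that the objective favors particular factorizations of the model. We use their expression of the gap as a KL divergence. Bayer et al. [7] show that filtering posteriors distort the model learned with the ELBO. SIXO [6] restores sharpness by changing the intermediate targets, which takes it outside our setting. To our knowledge, the size of the loss that survives joint optimization has not been determined before.

The error of a particle filter on a given model is well studied [8, 9, 16]. Golowich et al. [10] prove lower bounds on the number of particles that myopic filters need to sample a given target. Maina-Kilaas and Levy [11] analyze the surprisal caused by repeated resampling in a fixed model, which is the effect that our blanks exploit. These results do not let the learner replace the latent space. Our analysis of the ESS rule uses the coupling with a limiting schedule due to Del Moral, Doucet and Jasra [12].

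Proposition 1 is related to finite-memory hypothesis testing [13] and to the coin problem. Accounting for the information in a memory state across time scales is an idea we take from Braverman, Garg and Woodruff [14]. A streaming algorithm only reads its input, whereas the state of a generator can also anticipate later symbols, so our proof must control both directions. Feng and Meng [15] prove memory lower bounds for generators whose state is determined by their outputs. The add-one rule and the square-root grid in our upper bounds are standard tools of universal coding.

## 6 Conclusions

We bounded the worst-case regret of FIVO over all models of a given finite size. With multinomial resampling at every step, extra states leave the large-$N$ constant $(k-1)/2$ unchanged. With the ESS rule they reduce it at the best rate that any criterion allows.

Several questions remain. The exponents of $m$ in Proposition 2(a) and (b) do not match. Proposition 3 is asymptotic in $N$, and its two bounds differ in their dependence on $k$. Our lower bounds do not cover smoothing proposals or systematic resampling.

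## Appendix to Particles versus Model Capacity in Filtering Variational Objectives

### Basic identities.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. In lower bounds we may assume $\mathrm{Reg}<\infty$. Resampling at time $T$ has no effect and is omitted.

For fixed $x$ and any criterion, induction over the steps of the filter gives the usual unbiasedness identity [1, 16],

$$
\mathbb E\Big[\hat Z_t\sum_iw_t^i\varphi(s_t^i)\Big]=\sum_sp(x_{1:t},s_t=s)\,\varphi(s). \tag{2}
$$

Let $Q$ be the joint law of $x\sim P$ and the filter's random choices $\omega$. Let $\tilde Q(x,\omega)=\hat Z_T\,Q(\omega|x)$. This is a probability law with $x$-marginal $p$, and $\mathrm{Reg}=\mathrm{KL}(Q\|\tilde Q)$. By Pinsker's inequality,

$$
\mathrm{TV}(P,p)\le \mathrm{TV}(Q,\tilde Q)\le\theta:=\sqrt{\mathrm{Reg}/2}. \tag{3}
$$

Fix $x$ with $P(x)>0$. Put $h_t(s)=p(x_{t+1:T}|s_t=s,x_t)$, with $h_0=p(x)$ and $h_T=1$. Call each proposal step and each resampling event a *stage*. For the current weights $w^i$ and values $h^i=h_t(s_t^i)$, define

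$$
w(h)=\sum_iw^ih^i,\qquad M=\frac{\hat Z_t\,w(h)}{p(x)},\qquad V_i=\frac{w^ih^i}{w(h)}.
$$

Each stage multiplies $M$ by $S=\sum_iU_i\xi_i$ and produces $V_i=U_i\xi_i/S$. Here $U$ is a probability vector known before the stage, and the $\xi_i\ge0$ are conditionally independent with mean one.

- In a proposal stage, $U$ is the previous $V$, and $\xi_i=\alpha^i_th_t(s_t^i)/h_{t-1}(s^i_{t-1})$. We set $\xi_i=1$ if $U_i=0$.
- In a resampling stage, $U$ is uniform, and $\xi_i=h^{a_i}/w(h)$, where $a_i$ is the $i$th ancestor. These $\xi_i$ are i.i.d.

Thus $M$ is a martingale running from $1$ to $\hat Z_T/p(x)$. Let $\gamma_j\ge0$ be the conditional expectation of $-\log S$ at stage $j$, given $x$ and the earlier stages. Then

$$
\mathrm{Reg}=\mathrm{KL}(P\|p)+\mathbb E_Q\sum_j\gamma_j. \tag{4}
$$

### Two inequalities for one stage.

**Lemma 1.** Let $\gamma=\mathbb E[-\log S]<\infty$ for a stage as above.

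(a) If $U$ is uniform and the $\xi_i$ are i.i.d., then for $A\ge 1$ and $N'\ge\max(N,A)$,

$$
2N'\gamma\ \ge\ \mathbb E[\xi_1\min(\xi_1,A)]-1-4A^3/N'.
$$

(b) In general, $0\le\mathbb E[S(|V|^2-|U|^2)]\le144\gamma$.

*Proof.* (a) Let $\zeta_i=\min(\xi_i,A)-\mathbb E\min(\xi_i,A)$ and $\kappa=\mathbb E[\xi_1\zeta_1]$. Then $|\zeta_i|\le A$ and $\kappa\ge\mathbb E[\xi_1\min(\xi_1,A)]-1$. Also $\kappa-\mathbb E\zeta_1^2=\mathbb E[(\xi_1-A)_+\zeta_1]\ge0$. Jensen's inequality and symmetry give

$$
-\gamma\le\log\mathbb E\big[Se^{-\sum_i\zeta_i/N'}\big]=\log\mathbb E[\xi_1e^{-\zeta_1/N'}]+(N-1)\log\mathbb Ee^{-\zeta_1/N'}.
$$

For $|v|\le1$ we have $e^{-v}\le1-v+v^2$ and $e^{-v}\le1-v+v^2/2+|v|^3$. Applying these to the two terms,

$$
-\gamma\le-\frac{\kappa}{N'}+\frac{A^2}{N'^2}+\frac{\kappa}{2N'}+\frac{A^3}{N'^2},
$$

which proves the claim.

(b) Since $\mathbb E[SV]=U$, the expectation equals $\mathbb E[S|V-U|^2]$. Let $\Delta_i=U_i(\xi_i-1)$ and $r=\max(|\Delta|,|S-1|)$. Let $\psi(v)=v^2/(1+|v|)$, which is even and convex. We have

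$$
S(V-U)=\Delta-(S-1)U,\qquad V-U=\Delta-(S-1)V.
$$

Hence $S|V-U|^2\le2r\min(2r,2)\le8\psi(|\Delta|)+8\psi(S-1)$.

Let $\epsilon_i$ be independent uniform signs. Khintchine's inequality [17] states that $\mathbb E_\epsilon|\sum_i\epsilon_i\Delta_i|\ge|\Delta|/\sqrt2$. With Jensen's inequality it gives

$$
\mathbb E\psi(|\Delta|)\le8\,\mathbb E\psi(|\Delta|/\sqrt8)\le8\,\mathbb E\psi\Big(\tfrac12\sum_i\epsilon_i\Delta_i\Big)\le8\,\mathbb E\psi(S-1).
$$

For the last step, fix the signs, split the sum by sign, and use convexity. Each of the two partial sums is a conditional expectation of $S-1=\sum_i\Delta_i$. Finally $\psi(v)\le2(v-\log(1+v))$, so $\mathbb E\psi(S-1)\le2\gamma$. ∎

### Proof of Proposition 1.

Write $\mathsf U$ for the uniform law on any product of copies of $\{\pm1\}^k$.

(a) Given $z$, the law of $x_{1:L}$ has KL divergence at most $L\eta^2=\delta$ from $\mathsf U$. It is therefore within total variation $\sqrt\delta$ of $\mathsf U$. Under $\mathsf U$, any guess of $z$ succeeds with probability $1/k$.

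(b) All expectations are under $p$. For $t\le L$, let $y_t=x_t$ if $x_t\in\{\pm1\}^k$, and let $y_t$ be the all-ones vector otherwise. Put $X_I=\sum_{t\in I}y_t$ and $X=X_{[1,L]}$. Set $e_{x_T}=0$ if $x_T\notin[k]$.

*Step 1: consequences of accuracy.* Under $P$, we have $\mathbb E_P\langle y_t,y_{t'}\rangle=\eta^2$ for $t\ne t'$, and $\mathbb E_P\langle y_t,e_{x_T}\rangle=\eta$. The bound on total variation gives

$$
\mathbb E\langle y_t,y_{t'}\rangle\le\frac{\delta+\delta^2}{L},\qquad \mathbb E|X_I|^2\le(k+1)|I|,\qquad \mathbb E\langle X,e_{x_T}\rangle\ge(1-\delta)\eta L. \tag{5}
$$

Fano's inequality, applied to a maximal coupling, shows that the entropies of $y_{1:L}$ under $P$ and $p$ differ by at most $(1+\delta^2/2)\log 2$. Thus $\mathrm{KL}(p(y_{1:L})\|\mathsf U)\le2$.

*Step 2: information across scales.* For $1\le j\le J$, consider an interval $I=[t,u)\subseteq[1,L]$ with $u=t+\ell^j$. Define its core $I^\circ=[t+\ell^{j-1},u-\ell^{j-1})$ and the nonnegative quantities

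$$
a(t,j)=\mathbb E\,\mathrm{KL}(p(y_{I^\circ}|s_t)\|\mathsf U),\qquad b(u,j)=H(s_u|s_{u-\ell^j})-H(s_u|s_{u-\ell^{j-1}}).
$$

For fixed $t$ the cores are disjoint. Divergence from a product law is superadditive, so

$$
\sum_ja(t,j)\le\mathbb E\,\mathrm{KL}(p(y_{1:L}|s_t)\|\mathsf U)\le\log m+2.
$$

For fixed $u$, the sum $\sum_jb(u,j)$ telescopes and is at most $\log m$.

The state $s_{u-\ell^{j-1}}$ separates $(s_t,y_{I^\circ})$ from $s_u$. Hence $\mathrm I(y_{I^\circ};s_u|s_t)\le b(u,j)$, and

$$
\mathbb E\,\mathrm{KL}(p(y_{I^\circ}|s_t,s_u)\|\mathsf U)\le a(t,j)+b(u,j).
$$

Since $\log\mathbb E_{\mathsf U}e^{\langle v,X_{I^\circ}\rangle}\le|I^\circ||v|^2/2$, the variational formula for KL gives $|\mathbb E_\nu X_{I^\circ}|^2\le2|I^\circ|\,\mathrm{KL}(\nu\|\mathsf U)$ for every law $\nu$.

For any interval $I=[t,u)$, write $\bar X_I=\mathbb E[X_I|s_t,s_u]$. We apply the last inequality to the core, and (5) to the other $2\ell^{j-1}$ times. This gives

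$$
\mathbb E|\bar X_I|^2\le4\ell^j\big(a(t,j)+b(u,j)\big)+4(k+1)\ell^{j-1}.
$$

*Step 3: a good partition.* Choose $j$ uniformly from $[J]$, and choose a uniform residue modulo $\ell^j$. Cut $[1,L+1)$ at the times with that residue. Given $j$, each interval of length $\ell^j$ occurs as a piece with probability $\ell^{-j}$. There are at most two shorter pieces, and each has $\mathbb E|\bar X_I|^2\le(k+1)L/\ell$. Averaging shows that some partition satisfies

$$
\sum_I\mathbb E|\bar X_I|^2\le L\Big(\frac{8(1+\log m)}{J}+\frac{6(k+1)}{\ell}\Big)\le\delta^2L. \tag{6}
$$

*Step 4: the state predicts the last symbol.* Condition on the states at all cut points, including $1$ and $L+1$. The $X_I$ and $x_T$ are then independent. Each $X_I$ has conditional mean $\bar X_I$, and $e_{x_T}$ has conditional mean $\pi=\mathbb E[e_{x_T}|s_{L+1}]$.

Let $\bar X=\sum_I\bar X_I$. Conditional variances add, so (5) and (6) give

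$$
\mathbb E|\bar X|^2=\Big(\mathbb E|X|^2-\sum_I\mathbb E|X_I|^2\Big)+\sum_I\mathbb E|\bar X_I|^2\le(\delta+2\delta^2)L.
$$

Also $\mathbb E\langle\bar X,\pi\rangle=\mathbb E\langle X,e_{x_T}\rangle\ge(1-\delta)\sqrt{\delta L}$. By Cauchy–Schwarz,

$$
\mathbb E\max_z\pi(z)\ \ge\ \mathbb E|\pi|^2\ \ge\ \frac{(1-\delta)^2}{1+2\delta}\ \ge\ 1-4\delta .
$$

The required function is $\arg\max_z\pi(z)$. ∎

### The cost of a resampling event.

**Lemma 2.** Let $P$ be the weak-evidence source, and let $N'=N+4k^3TL^2/\delta^4$. Suppose a fixed schedule resamples at $r$ times in $[L+1,T-1]$. Then every $m$-state model and filtering proposal has

$$
\mathrm{Reg}\ \ge\ \frac{r\,(k-1-21k^2\sqrt\delta)}{2N'}.
$$

*Proof.* We may assume $\mathrm{Reg}\le kT/N'$. Then (3) gives $\theta\le\delta^2/(2kL)$, so Proposition 1(b) applies. Fix one of the $r$ times $t$. Let $w$ and $V$ be as they stand just before resampling, and put $V(h)=\sum_iV_ih^i\in[0,1]$.

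Under $p$, the whole future $x_{t+1:T}$ can be guessed from $s_{L+1}$ with probability at least $1-4\delta-\theta$. By the Markov property, it can be guessed at least as well from $(s_t,x_t)$. Using (2) with $\varphi=h_t^2$,

$$
\mathbb E_{\tilde Q}V(h)=\mathbb E_p\,h_t(s_t)=\mathbb E_p\sum_{x'}p(x_{t+1:T}=x'|s_t,x_t)^2\ge(1-4\delta-\theta)^2 .
$$

By (3), $\mathbb E_QV(h)\ge1-8\delta-3\theta\ge1-9\delta$.

The proposal is filtering, so under $Q$ the particles at time $t$ are independent of $x_T$ given $x_{1:t}$. The values of $w(h)$ over the possible $x_T$ sum to at most one. Proposition 1(a) therefore gives $\mathbb E_Qw(h)\le1/k+\sqrt\delta$.

Take $A=1/\delta$. We use $h^i\le1$ and the inequality $1/v\ge2k-k^2v$ for $v>0$. In the resampling stage,

$$
\mathbb E[\xi_1\min(\xi_1,A)]=\sum_iV_i\min\Big(\frac{h^i}{w(h)},A\Big)\ge\frac{V(h)}{w(h)+\delta}\ge2kV(h)-k^2(w(h)+\delta).
$$

Since $4A^3/N'\le\delta$, Lemma 1(a) yields

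$$
2N'\,\mathbb E_Q\gamma\ge k-1-18k\delta-k^2\sqrt\delta-k^2\delta-\delta\ge k-1-21k^2\sqrt\delta .
$$

Summing over the $r$ stages in (4) completes the proof. ∎

### Models with rounded beliefs.

Let the source have transitions $F_t$ and emissions $G_t$, with $F_{T+1}$ arbitrary. For given $x$, put

$$
K_t(z,z')=G_t(x_t|z)F_{t+1}(z'|z,x_t),\qquad \beta_t=K_t\cdots K_T\mathbf 1 .
$$

For a distribution $c$ on $[k]$, written as a row vector, $P_c(x_{t:T})=c\beta_t$ is the law of the future when $z_t\sim c$.

A *$d$-rounding* sends each distribution $\mu$ to a random distribution $c$, in a fixed finite set, such that

$$
\mathbb Ec=\mu,\qquad \mathrm{Var}\,c(z)\le d\,\mu(z),\qquad \mathrm{Cov}(c(y),c(z))\le0\quad(y\ne z).
$$

Drawing $c=e_z$ with $z\sim\mu$ is a $1$-rounding with $k$ values.

For $n\ge4k^2$ there is a $(3k/n^2)$-rounding with at most $k(n+1)^{k-1}$ values. Pick a largest coordinate of $\mu$. Round each other coordinate, independently and without bias, to its neighbors in the grid $\{j^2/n^2\}$. Let the chosen coordinate absorb the difference. Each rounded coordinate moves by at most $2/n$, so the chosen one stays at least $1/(2k)$. A rounded coordinate in the $j$th cell has variance at most $\mu(z)/n^2$ if $j=0$, and at most $(2j+1)^2/(4n^4)\le3\mu(z)/n^2$ otherwise. The chosen coordinate has variance at most $3/n^2$, and its covariances with the others are nonpositive.

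A rounding defines a model whose states are distributions. The state $s_1$ is a rounding of $F_1$. State $c$ emits $x_t$ with probability $\|cK_t\|_1$ and moves to a rounding of $cK_t/\|cK_t\|_1$, or to an arbitrary state if $cK_t=0$. By backward induction, the future given $s_t=c$ has law $P_c$. In particular $p(x)=P(x)$.

Start this model at time $\sigma+1$ from a random state with mean $b$. Let $\mathbb E_s$ average over state paths drawn from the transitions with $x$ held fixed. Let $\mathbb E_x$ average over $x_{\sigma+1:T}\sim P_b$. Define

$$
W_\tau=\frac{\prod_{t=\sigma+1}^\tau g_t(x_t|s_t)}{P_b(x_{\sigma+1:\tau})},\qquad
Y_\tau=\frac{h_\tau(s_\tau)\prod_{t=\sigma+1}^\tau g_t(x_t|s_t)}{P_b(x_{\sigma+1:T})}.
$$

**Lemma 3.** If $\tau$ is a stopping time of $x$ with $\sigma<\tau\le\min(\sigma+R,T)$, then

$$
\mathbb E_x\mathbb E_sW_\tau^2\le\mathbb E_x\mathbb E_sY_\tau^2\le k(1+kd)^{R-1}.
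$$

If the starting state is deterministic, the leading factor $k$ can be dropped.

*Proof.* Averaging $Y_\tau$ over $x_{\tau+1:T}$ gives $W_\tau$, which proves the first inequality. For fixed $x$, the process $Y_t$ is a martingale in the state path. It therefore suffices to treat $\tau=\min(\sigma+R,T)$.

Let $u_t=s_t\prod_{\sigma<j<t}g_j(x_j|s_j)$ and $a_t=\mathbb E_su_t$, so that $a_{t+1}=a_tK_t$. We claim that

$$
\mathbb E_s[u_t(y)u_t(z)]\le v_t(y)\,a_t(z),\qquad\text{where } v_{t+1}=v_tK_t+d\,\|v_tK_t\|_1\mathbf 1^{\!\top}.
$$

At time $\sigma+1$ this holds with $v=\mathbf 1^{\!\top}$, or with $v=b$ for a deterministic start. Passing to $\tilde u=u_tK_t$ gives the bound $(v_tK_t)(y)\,a_{t+1}(z)$. Rounding does not increase the off-diagonal entries. It increases the diagonal entry $z$ by at most

$$
d\,\mathbb E_s[\|\tilde u\|_1\tilde u(z)]\le d\,\|v_tK_t\|_1a_{t+1}(z).
$$

This proves the claim. Note also that $\sum_{x_t}\|v_{t+1}\|_1=(1+kd)\|v_t\|_1$.

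We have $Y_\tau=u_\tau\beta_\tau/(a_\tau\beta_\tau)$ and $P_b(x_{\sigma+1:T})=a_\tau\beta_\tau$. By Cauchy–Schwarz,

$$
(a_\tau\beta_\tau)\,\mathbb E_sY_\tau^2\le\sum_{z:\,a_\tau(z)>0}\frac{\mathbb E_su_\tau(z)^2}{a_\tau(z)}\beta_\tau(z)\le v_\tau\beta_\tau .
$$

The sum of the right side over $x_{\sigma+1:T}$ is $\|v_{\sigma+1}\|_1(1+kd)^{\tau-\sigma-1}$. ∎

We run these models with proposal $q=f$ and two modifications. First, we mix each emission law with the uniform law at weight $N^{-2}$, so that $\hat Z_T>0$.

Second, we may add to the state a fresh uniform *dummy bit* that affects nothing else. Proposing this bit with a bias multiplies $\alpha_t$ by an independent factor. The factor has mean one and any chosen second moment $\lambda_t\ge1$. Without dummy bits, $\lambda_t=1$.

A schedule divides time into *blocks* $(\sigma,\tau]$, each ending at a resampling time or at $T$. For a block, put $\Lambda=\prod_{\sigma<t\le\tau}\lambda_t$, and define $W_\tau$ and $Y_\tau$ with $s_{\sigma+1}\sim p(\cdot|x_{1:\sigma})$.

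**Lemma 4.** Fix $x$ with $P(x)>0$, and fix a schedule. Then

$$
\lim_{N\to\infty}2N\big(\log P(x)-\mathcal L_N\big)=\sum_{\text{blocks}}\big(\Lambda\,\mathbb E_sY_\tau^2-1\big).
$$

For the ESS rule, the same holds with the schedule that ends each block as soon as $\Lambda\,\mathbb E_sW_\tau^2>2$, provided this quantity never equals $2$.

*Proof.* Constants here may depend on everything except $N$. Write $Z_t(\varphi)=\hat Z_t\sum_iw^i_t\varphi(s_t^i)$. Given the particles at time $\sigma$ before resampling, $Z_\tau(\varphi)$ is an average of $N$ bounded i.i.d. variables. Its conditional mean is $Z_\sigma(\varphi')$ for some bounded $\varphi'$. By induction over blocks, these averages have fourth central moments $O(N^{-2})$.

The martingale decomposition over blocks gives

$$
N\,\mathrm{Var}\,\hat Z_T=\sum_{\text{blocks}}\mathbb E\big[Z_\sigma(1)Z_\sigma(\phi)-Z_\sigma(h_\sigma)^2\big],\qquad
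\phi(s)=\mathbb E\Big[h_\tau^2\prod_{\sigma<t\le\tau}\alpha_t^2\ \Big|\ s_\sigma=s\Big].
$$

All means are polynomial in the mixing weight $N^{-2}$. Hence the right side converges to $P(x)^2$ times the stated sum, and $\mathbb E\hat Z_T=P(x)+O(N^{-2})$.

Expand $\log\hat Z_T$ to second order on the event $\hat Z_T\ge\mathbb E\hat Z_T/2$. The expected remainder is $O(N^{-3/2})$. The complementary event has probability $O(N^{-2})$, and $|\log\hat Z_T|=O(\log N)$ always. This proves the first claim.

For the second claim, $N/\mathrm{ESS}$ is the mean squared block weight divided by the squared mean block weight. By the same moment bound, it is within any fixed distance of $\Lambda\,\mathbb E_sW_\tau^2$ except with probability $O(N^{-2})$. The ESS filter and the scheduled filter can thus be coupled to agree outside an event of probability $O(N^{-2})$. Their objectives differ by $O(N^{-2}\log N)$. ∎

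### Proof of Proposition 2.

(a) Take the weak-evidence source of length $T_0=\lceil(L+2)/\delta\rceil$. Lemma 2 applies with $r=T_0-L-1\ge(1-\delta)T_0$. Choose $\delta$ small in terms of $k$ and $\varepsilon$. Then $4k^3T_0L^2/\delta^4\le m^C$ for some $C=C(k,\varepsilon)$, and the regret is at least $T_0$ times the claimed bound.

To obtain arbitrarily long sequences, concatenate independent episodes of this source. The regret is the sum over episodes of $\mathbb E[\log P(\text{episode})-\sum_{t\in\text{episode}}\log\hat p_t]$. Condition on the history at the start of an episode. Each particle now has its own initial transition law and proposal. Identities (2)–(4) still hold for the $m$-state model whose initial law is the average of these transition laws. The proposals remain filtering, so the proof of Lemma 2 applies unchanged to each episode.

(b) For the first bound, use states $s\in[k]$ and put $c_s=(Ne_s+\mathbf 1^{\!\top})/(N+k)$. State $s$ emits $x_t$ with probability $\|c_sK_t\|_1$, and the next state is drawn from $c_sK_t/\|c_sK_t\|_1$. Take $f_1=F_1$ and $q=f$.

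Given the history before the latest resampling, the particles at time $t$ are i.i.d. from some law $\mu_t$. Let $n_z$ count those in state $z$, and let $\hat c_t(z)=(n_z+1)/(N+k)$. Then $\hat p_t\,\mu_{t+1}=\hat c_tK_t$, so

$$
\frac{\hat Z_T}{P(x)}=\prod_t\frac{\hat c_t\beta_t}{\mu_t\beta_t}.
$$

For binomial $n_z$ we have $\mathbb E[\mu_t(z)/(n_z+1)]\le1/(N+1)$. Hence $\mathbb E\log(\hat c_t(z)/\mu_t(z))\ge-\log\frac{N+k}{N+1}$ whenever $\mu_t(z)>0$. Jensen's inequality, with weights proportional to $\mu_t(z)\beta_t(z)$, gives the same bound for the expected logarithm of each factor.

For the second bound we may assume that $m$ is large in terms of $k$, since the first bound is at most $\log k$. Use the grid above with $n$ of order $m^{1/(k-1)}$, but always round the non-chosen coordinates upward. Call the result $\lceil\mu\rceil$. Then

$$
\mathrm{KL}(\mu\|\lceil\mu\rceil)\le\chi^2(\mu\|\lceil\mu\rceil)\le4k/n^2+2k(2k/n)^2\le10k^3/n^2.
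$$

Let $s_1$ be constant, and recursively let $s_{t+1}=\lceil P(z_{t+1}=\cdot\,|s_t,x_t)\rceil$. Use the emissions $P(x_t|s_t)$. All particles coincide, and the chain rule gives

$$
\mathrm{Reg}=\sum_tH(x_t|s_t)-H(x)=\sum_t\mathrm I(x_{t+1:T};s_t,x_t\,|\,s_{t+1}).
$$

Each term is at most $\mathbb E\,\mathrm{KL}(P_\mu\|P_{\lceil\mu\rceil})$, where $\mu=P(z_{t+1}=\cdot\,|s_t,x_t)$. By data processing, this is at most $10k^3/n^2\le C_kD_m$.

(c) The sources in (a) do not depend on $N$, so $\Gamma\ge(k-1)/2$. For the reverse inequality, use the $1$-rounding with $k$ values and apply Lemmas 3 and 4 with $R=1$. ∎

### Proof of Proposition 3.

**(a)** Let $b$ be a random distribution on $[k]$ taking finitely many values. The source repeats independent triples of observations: first $b$, then a blank, then $z\sim b$. This is a $k$-state source. Let $3\mid T$, and define

$$
\Delta_m=\inf_{|\mathcal C|\le m}\mathbb E\min_{c\in\mathcal C}\mathrm{KL}(c\|b),
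$$

where $\mathcal C$ ranges over sets of distributions on the alphabet. Call a block *marked* if it contains a multiple of $3$. We show that, if there are always at most $B$ marked blocks, then

$$
\liminf_{N\to\infty}N\,\mathrm{Reg}\ \ge\ \frac B{288}\big(e^{T\Delta_m/(3B)}-1\big) \tag{7}
$$

for any sequence of models, proposals and criteria. Pass to a subsequence that attains the lower limit. We may assume that this limit is finite, so that $\theta=O(N^{-1/2})$, and that the model's tables converge.

For a probability vector $v$, let $\mathrm{Ent}(v)=\sum_iv_i\log(Nv_i)$. It is convex, lies in $[0,\log N]$, and satisfies $e^{\mathrm{Ent}(v)}\le N|v|^2$. Let $\mathcal E$ be the sum of $\mathrm{Ent}(V)$ at the ends of the marked blocks, before resampling.

*Step 1: the regret controls $\mathcal E$.* Let $\hat Q=(\hat Z_T/p(x))\,Q$. By (3), (4) and Pinsker's inequality, $\hat Q$ is within total variation $\theta$ of both $Q$ and $\tilde Q$.

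Let $j^*$ be the first stage after which $M>2$, and let $\mathcal G=\{j^*=\infty\}$. Optional stopping gives $\hat Q(\mathcal G^c)\ge2Q(\mathcal G^c)$, so $\hat Q(\mathcal G^c)\le2\theta$. Before each stage $j\le j^*$ we have $M\le2$. Lemma 1(b) and (4) therefore give

$$
\mathbb E_{\hat Q}\sum_{j\le j^*}\big(|V^{(j)}|^2-|U^{(j)}|^2\big)\le288\,\mathrm{Reg}.
$$

Assign each resampling stage to the block that follows it. Within a block the sum telescopes, starting from $|U|^2=1/N$. The sum is thus always nonnegative. On $\mathcal G$, $N$ times the sum equals

$$
\sum_{\text{blocks}}\big(N|V_{\rm end}|^2-1\big)\ \ge\ B\big(e^{\mathcal E/B}-1\big),
$$

by convexity. Since $0\le\mathcal E\le T\log N$, Jensen's inequality yields

$$
288N\,\mathrm{Reg}\ \ge\ B\Big(\exp\frac{\mathbb E_{\tilde Q}\mathcal E-3\theta T\log N}{B}-1\Big). \tag{8}
$$

*Step 2: prediction forces $\mathcal E$ to be large.* We work under $\tilde Q$ and reveal the observations in time order. Given the history through the weighting at time $t$, the future $x_{t+1:T}$ has law $w(h)$. Hence $V$ has conditional mean $w_t$. Whether a marked block ends at $t$ is determined by this history. By convexity, replacing $V$ by $w_t$ in $\mathcal E$ cannot increase its expectation.

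Given the history before step $t$, let $c_t^i=p(x_t=\cdot\,|s^i_{t-1},x_{t-1})$ and $\bar c_t=\sum_i\bar w^i_{t-1}c_t^i$. Then $x_t$ has law $\bar c_t$. Given also $x_t$, the weight $w_t^i$ has mean $\bar w^i_{t-1}c_t^i(x_t)/\bar c_t(x_t)$. By convexity, the increment $\mathrm{Ent}(w_t)-\mathrm{Ent}(\bar w_{t-1})$ has conditional mean at least $\sum_i\bar w_{t-1}^i\mathrm{KL}(c_t^i\|\bar c_t)\ge0$.

Sum these increments in each marked block, from its first multiple of $3$ to its end. Whether time $t$ is included is known before step $t$. We obtain

$$
\mathbb E_{\tilde Q}\mathcal E\ \ge\ \sum_{3\mid t}\mathbb E_{\tilde Q}\min_i\mathrm{KL}(c_t^i\|\bar c_t).
$$

Fix a multiple $t$ of $3$. Under $Q$, the symbol $x_{t-1}$ is blank. The $c_t^i$ then lie in a nonrandom list of $m$ distributions, and this list converges along our subsequence. The chain rule for $\mathrm{KL}(Q\|\tilde Q)$ gives $\mathbb E_Q\mathrm{KL}(b\|\bar c_t)\le\mathrm{Reg}\to0$, where $b=x_{t-2}$. By (3), under $\tilde Q$ the blank has probability tending to one and $\bar c_t-b\to0$ in probability. Lower semicontinuity of KL and Fatou's lemma give $\liminf\mathbb E_{\tilde Q}\mathcal E\ge T\Delta_m/3$. With (8), this proves (7).

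*Step 3: choosing $b$.* Taking $B=T/3$ gives $\Gamma\ge(e^{\Delta_m}-1)/864$. We use two choices of $b$.

First, let $r=\frac12(2m)^{-1/(k-1)}$, and let $b$ be uniform on a maximal $r$-separated subset of the simplex in $\ell_1$. Comparing volumes in the first $k-1$ coordinates shows that this set has at least $(2r)^{-(k-1)}=2m$ points. At least half of them are at distance at least $r/2$ from any given $\mathcal C$. Pinsker's inequality gives

$$
\Delta_m\ge r^2/16\ge D_m/256. \tag{9}
$$

Second, let $b$ be the uniform law on a uniformly random subset of $[k]$ of size $\lfloor k/2\rfloor$. A distribution $c$ with support of size $j$ has finite $\mathrm{KL}(c\|b)$ with probability at most $2^{-j}$. In that case the divergence is at least $\log(\lfloor k/2\rfloor/j)$. By a union bound, the largest such $j$ over $\mathcal C$ has mean at most $\log_2m+2$. Jensen's inequality gives $e^{\Delta_m}\ge k/(13\log m)$.

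Use the second choice if $k\ge26\log m$, and the first otherwise. ∎

**(b)** Use the grid rounding with dummy bits, taking the largest $n$ with $2k(n+1)^{k-1}\le m$. For $m\ge m_0(k)$ we have $n\ge4k^2$, $d=3k/n^2\le C_kD_m$, and $R:=\lfloor1/(64k^2d)\rfloor\ge1$. This choice gives $(1+kd)^R\le1+1/(32k)$.

Set $\lambda_t=3$ when $R\mid t$. At other times set $\lambda_t=\lambda$, where $1<\lambda^R\le8/7$. For a given source, only finitely many $\lambda$ produce a tie in Lemma 4, and we avoid these. The limiting schedule then consists of stopping times of $x$, and it resamples at every multiple of $R$.

In every block $\Lambda\le24/7$. By Lemma 3, the term of each block in Lemma 4 has conditional mean at most $4k$, given the observations before the block. It remains to bound the expected number $\bar B$ of blocks.

Condition on a block starting after $x_{1:\sigma}$. Write $c=s_{\sigma+1}$, $b=\mathbb E_sc$, and

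$$
W^0=\mathbb E_s[W_\tau|c]=P_c(x_{\sigma+1:\tau})/P_b(x_{\sigma+1:\tau}).
$$

Call the block *exceptional* if either of the following holds:

1. $P_{e_z}(x_{\sigma+1:\tau})>4k\,P_b(x_{\sigma+1:\tau})$ for some $z$.
2. The first condition fails, and $\mathbb E_s\mathrm{Var}_s(W_\tau|c)\ge1/2$.

The first event has probability at most $1/4$, by Markov's inequality and a union bound. Outside it $W^0\le4k$, so

$$
\mathbb E_s\mathrm{Var}_s(W_\tau|c)\le4k\,\mathbb E_s\big[W^0\,\mathrm{Var}_s(W_\tau/W^0\,|\,c)\big].
$$

On averaging over $x$, the factor $W^0$ changes $P_b$ into $P_c$. Lemma 3 with a deterministic start bounds the mean of the right side by $4k/(32k)=1/8$. So the second event also has probability at most $1/4$. The expected number of exceptional blocks is at most $\bar B/2$.

Now consider a block that is not exceptional and ends neither at $T$ nor at a multiple of $R$. The trigger gives $\mathbb E_sW_\tau^2>7/4$, and hence $\mathrm{Var}_sW^0>1/4$. On $[0,4k]$ we have $v\log v-v+1\ge(v-1)^2/(8k)$. Therefore

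$$
\mathbb E_s[W^0\log W^0]\ge1/(32k). \tag{10}
$$

The left side of (10) is the divergence of $p(s_{\sigma+1}|x_{1:\tau})$ from $p(s_{\sigma+1}|x_{1:\sigma})$. The start of the block containing $t$ is a function of $x_{1:t-1}$. By the chain rule and data processing, the expected sum of these divergences over all blocks is at most

$$
\sum_t\mathrm I(s_t;x_t|x_{1:t-1})=H(x)-\sum_tH(x_t|s_t)=\sum_t\mathrm I(s_t;x_{t:T}\,|\,s_{t-1},x_{t-1}).
$$

Each term on the right equals $\mathbb E\,\mathrm{KL}(P_{s_t}\|P_\mu)$, where $\mu$ is the distribution that was rounded to produce $s_t$. This is at most $\mathbb E\,\chi^2(s_t\|\mu)\le kd$. Thus the expected number of blocks satisfying (10) is at most $32k^2dT$.

Counting the three kinds of blocks,

$$
\bar B\le(T/R+1)+\bar B/2+32k^2dT.
$$

Lemma 4 now gives $\Gamma\le4k\,(1/R+32k^2d)\le C_kD_m$. ∎

### Proof of Proposition 4.

For the first lower bound, apply Lemma 2 with $r\ge(T-L-1)/R-1$. Let $N\to\infty$, then $T\to\infty$, then $\delta\to0$.

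For the second lower bound, apply (7) with $B=\lceil T/R\rceil$, use (9), and let $T\to\infty$.

For the upper bound, use the grid rounding without dummy bits. There are $\lceil T/R\rceil$ blocks. By Lemma 3, each contributes at most $ke^{kdR}-1$ in expectation to the sum in Lemma 4, and $kd\le C_kD_m$. ∎
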